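# The Central Limit Theorem for Random Graphs with Local Dependence: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Schweinberger and Handcock (2015) showed that subgraph counts of local and sparse random graphs are asymptotically Gaussian. Their theorem concerns bounded edge variables, neighborhoods of bounded size, and a diverging within-neighborhood variance. It applies to configurations on $d$ nodes which have no isolated nodes and which use a between-neighborhood edge whenever they meet two neighborhoods. We give a short proof in which one counting observation replaces the analysis of covariances. The proof requires a sparsity exponent $\delta\ge d$, slightly less than the original $\delta>d$, and supplies a summation step that the original argument omits. Examples show that the conditions on neighborhoods and configurations, which the original statement leaves implicit, cannot be dropped.

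*Keywords:* Central Limit Theorem, local dependence, sparsity, subgraph counts

## 1. Introduction

Networks are commonly summarised by counts of small subgraphs, such as edges, stars, and triangles. When edges are dependent, these counts can be far from Gaussian. Schweinberger and Handcock (2015), henceforth SH, proposed confining the dependence to disjoint sets of nodes, called neighborhoods. Their main result, Theorem 2, is a Central Limit Theorem that allows arbitrary dependence within neighborhoods.

SH split a count into a within-neighborhood sum $W_K$ and a between-neighborhood sum $B_K$. The former has independent terms. The difficulty lies in the variance of the latter, which enters the standardisation. With $n$ nodes and configurations on $d$ nodes, this variance consists of up to $n^{2d}$ covariances. Sparsity makes each of them $O(n^{-\delta})$, and adding these bounds gives a bounded variance only when $\delta\ge 2d$.

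We instead sort pairs of configurations by one question: *does some neighborhood contain exactly one of their $2d$ nodes?* If so, the pair contains two independent, rare edges. If not, the pair occupies at most $d$ neighborhoods, and there are only $O(n^d)$ such pairs when neighborhoods have bounded size. Thus $\delta\ge d$ suffices.

Section 2 states the assumptions and the theorem, and Section 3 compares the two proofs. All proofs are in Appendix A. Equation numbers attributed to SH refer to the manuscript version of their paper.

**Other, related work.** The decomposition into $W_K$ and $B_K$, and the plan of combining a classical limit theorem for $W_K$ with Slutsky's theorem, are due to SH. Theirs is the only earlier proof of the theorem known to us. Sorting pairs of subgraphs by their overlap is standard in random graph theory (Janson et al., 2000, Chapter 3). The observation that a list without singletons takes few values is familiar from the method of moments (Billingsley, 1995, Section 30), and we apply it to neighborhoods rather than nodes.

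Later work on local dependence includes models with random node attributes (Solomon, 2017) and normal approximations for estimators (Stewart, 2024; Fischer et al., 2025). The last two papers allow growing neighborhoods. Their sufficient statistics are sums over independent subgraphs, so the overlapping configurations of $B_K$ do not arise. Barbour et al. (2026) survey approaches to subgraph counts based on Stein's method, which is not needed here.

## 2. Local dependence and the Central Limit Theorem

We describe the random graphs in Section 2.1 and the statistics in Section 2.2, and state the results in Section 2.3.

### 2.1. Local and sparse random graphs

Let $\mathcal A_1,\mathcal A_2,\dots$ be disjoint, non-empty, finite sets of nodes. Write $\mathcal N_K=\mathcal A_1\cup\dots\cup\mathcal A_K$ and $n=|\mathcal N_K|$, so that $K\le n$. The random graph $\boldsymbol Y_K$ consists of real-valued edge variables $Y_{a,b}$, indexed by distinct nodes $a,b\in\mathcal N_K$. It may be directed or undirected, and the distributions of its edge variables may change with $K$. The following two definitions are those of SH.

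*Definition:* **local dependence.** The graph $\boldsymbol Y_K$ is *local* if the following are mutually independent: the $K$ subgraphs induced by $\mathcal A_1,\dots,\mathcal A_K$, and the dyads $(Y_{a,b},Y_{b,a})$, one for each unordered pair of nodes in different neighborhoods. □

*Definition:* **sparsity.** A sequence of local random graphs is *$\delta$-sparse* if, for some constant $A>0$ and all $K$, every between-neighborhood edge variable satisfies

$$\mathbb E(|Y_{a,b}|^p)\le A\,n^{-\delta},\qquad p=1,2.\quad\square$$

### 2.2. Sums of subgraph configurations

Fix $d$ and $q$, and let $\mathcal S_K\subseteq\mathcal N_K^d$ be a set of $d$-tuples of nodes. To each $i\in\mathcal S_K$ attach a product $S_{K,i}$ of $q$ distinct edge variables joining entries of $i$. For example, $i=(a,b,c)$ and $S_{K,i}=Y_{a,b}Y_{b,c}Y_{a,c}$ give a triangle.

Let $\mathcal B_K$ be the set of tuples in $\mathcal S_K$ that meet more than one neighborhood, and put

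$$W_{K,k}=\sum_{i\in\mathcal S_K\cap\mathcal A_k^d}S_{K,i},\qquad W_K=\sum_{k=1}^K W_{K,k},\qquad B_K=\sum_{i\in\mathcal B_K}S_{K,i}.$$

The statistic of interest is $S_K=\sum_{i\in\mathcal S_K}S_{K,i}=W_K+B_K$.

Three conditions belong to the setting of SH, although they are not displayed in their theorem.

- **(C1)** There is a constant $M$ such that $|\mathcal A_k|\le M$ for all $k$.
- **(C2)** If $i\in\mathcal B_K$, then some factor of $S_{K,i}$ is a between-neighborhood edge variable.
- **(C3)** Every entry of $i$ is an endpoint of some factor of $S_{K,i}$.

SH invoke (C1) just before their equation (49) and (C2) just before their equation (44). Condition (C3) says that the nodes of $i$ are the nodes of $S_{K,i}$, two descriptions which SH use interchangeably after their equation (9). Both (C2) and (C3) hold automatically for connected configurations, including edges, mutual edges, stars, and triangles. We do not assume connectedness.

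### 2.3. Asymptotic normality

**Theorem 1.** Let $\boldsymbol Y_1,\boldsymbol Y_2,\dots$ be local and $\delta$-sparse with $\delta\ge d$, and let (C1)–(C3) hold. Suppose that there is a constant $C>0$ such that $|Y_{a,b}|\le C$ almost surely for all $K,a,b$, and that the variance $\mathbb V(W_K)$ tends to infinity. Then, for every $\epsilon>0$,

$$\lim_{K\to\infty}\ \max_{1\le k\le K}\ \mathbb P\Big(|W_{K,k}-\mathbb E\,W_{K,k}|>\epsilon\sqrt{\mathbb V(W_K)}\Big)=0,\tag{1}$$

and

$$\frac{S_K-\mathbb E\,S_K}{\sqrt{\mathbb V(S_K)}}\ \xrightarrow{\ \mathrm d\ }\ N(0,1)\quad\text{as }K\to\infty.\quad\square\tag{2}$$

Theorem 2 of SH is the case $\delta>d$. They suppress the means by centering the summands, whereas we display them. As in their theorem, the within-neighborhood distributions are arbitrary, the edge variables may be signed and non-binary, and $\mathbb V(W_K)$ may diverge arbitrarily slowly.

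The next result shows that (C1)–(C3) are required by the theorem itself, whichever proof is used. It plays no part in the proof of Theorem 1.

**Proposition 1.** Conclusion (2) can fail if any one of (C1), (C2), and (C3) is omitted and all other assumptions are kept, even when $\delta>d$ and all $S_{K,i}$ have mean zero. When $d=4$, it can also fail for each $0<\delta<d$ with all other assumptions kept. □

## 3. Discussion

The proof of SH expands the variance of the whole statistic, bounds within- and between-neighborhood covariances separately, passes to the limit in three variances, and verifies Lyapunov's condition with fourth moments. The proof below needs one estimate, inequality (3).

There are three sources of simplification.

1. We bound the uncentered second moment of $B_K$. The summands remain products, and after rescaling each is bounded in absolute value by any one of its factors.
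2. We compare standard deviations by the triangle inequality. No covariance inside $W_K$, or between $W_K$ and $B_K$, is examined.
3. The events in (1) eventually have probability zero. This gives (1) and Lindeberg's condition together, without a moment calculation.

The proof also completes the original argument at one point. SH infer $\mathbb V(B_K)\to0$ from the bound $O(n^{-\delta})$ on individual covariances, without accounting for their number. That bound alone is insufficient: the third example in Appendix A satisfies it with $\delta>d$, yet has $\mathbb V(B_K)\to\infty$. Under (C1)–(C3), inequality (3) confirms their assertion.

## A. Proofs

**Proof of Theorem 1.** Dividing all edge variables by $C$ changes the constant $A$ but neither conclusion, so assume $|Y_{a,b}|\le1$. Put $\rho=A\,n^{-\delta}$.

*Between neighborhoods.* Regard a pair $(i,j)\in\mathcal B_K^2$ as a list of $2d$ nodes, with repetitions retained.

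Suppose first that some neighborhood contains exactly one entry of the list. By symmetry, let it be an entry $a$ of $i$. By (C3), $S_{K,i}$ has a factor $Y_e$ with endpoint $a$, and its other endpoint must lie in another neighborhood. By (C2), $S_{K,j}$ has a between-neighborhood factor $Y_f$. Since $a$ is not an entry of $j$, the two factors belong to different dyads and are independent. Hence

$$\mathbb E|S_{K,i}\,S_{K,j}|\le\mathbb E|Y_e|\ \mathbb E|Y_f|\le\rho^2.$$

There are at most $n^{2d}$ such pairs.

Otherwise, every neighborhood met by the list contains at least two entries, so the list lies in a union of at most $d$ neighborhoods. Choosing first the neighborhoods and then the entries gives at most $n^d(dM)^{2d}$ such pairs. Each satisfies $\mathbb E|S_{K,i}\,S_{K,j}|\le\rho$ by (C2).

Since $n^d\rho\le A$, we obtain

$$\mathbb V(B_K)\ \le\ \mathbb E(B_K^2)\ \le\ (n^d\rho)^2+(dM)^{2d}\,n^d\rho\ =\ O(1).\tag{3}$$

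*Within neighborhoods.* Write $\sigma_K^2=\mathbb V(W_K)$. The variables $W_{K,k}-\mathbb E\,W_{K,k}$, $k=1,\dots,K$, are independent and bounded in absolute value by $2M^d$. Once $\epsilon\,\sigma_K>2M^d$, all events in (1) have probability zero. This proves (1) and makes the sum in Lindeberg's condition zero, so that

$$(W_K-\mathbb E\,W_K)/\sigma_K\ \xrightarrow{\ \mathrm d\ }\ N(0,1).\tag{4}$$

*Conclusion.* By (3), $(B_K-\mathbb E\,B_K)/\sigma_K\to0$ in $L^2$. The triangle inequality in $L^2$ then gives $\sqrt{\mathbb V(S_K)}/\sigma_K\to1$, and (2) follows from (4) and Slutsky's theorem. □

*Remark.* Step (4) uses only the bounded case of Lindeberg's theorem (Billingsley, 1995, Theorem 27.2). It states that if, for each $K$, the variables $\xi_{K,1},\dots,\xi_{K,K}$ are independent with mean zero, their variances $v_{K,k}$ sum to 1, and $|\xi_{K,k}|\le\eta_K$ for constants $\eta_K\to0$, then their sum converges in distribution to $N(0,1)$. Here $\eta_K=2M^d/\sigma_K$.

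For completeness, we recall the textbook argument. Taylor expansion shows that the characteristic function of $\xi_{K,k}$ at $t$ is within $(|t|^3\eta_K+t^4\eta_K^2)\,v_{K,k}$ of $\exp(-t^2v_{K,k}/2)$. These numbers have modulus at most 1, so their products over $k$ differ by at most $|t|^3\eta_K+t^4\eta_K^2\to0$. Lévy's continuity theorem gives the result.

**Proof of Proposition 1.** All graphs below are undirected, and unspecified edge variables are zero. The variables $\zeta_k,\zeta_k'$ are independent and uniform on $\{-1,1\}$. In every example, all $S_{K,i}$ have mean zero and $\mathbb V(W_K)\to\infty$.

*Without (C1).* Let $|\mathcal A_k|=2^k$, and let all $m_k=\binom{2^k}{2}$ edge variables within $\mathcal A_k$ equal $\zeta_k$. Take $d=2$ and let $S_K=\sum_{k\le K}m_k\zeta_k$ be the sum of all edge variables. Since $m_{k+1}\ge2m_k$, we have $|S_K|\le2m_K\le2\sqrt{\mathbb V(S_K)}$, which rules out (2).

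In the remaining examples, $d=4$, $\mathcal A_k=\{a_k,b_k,c_k,e_k\}$, and $Y_{a_k,b_k}=\zeta_k$.

*Without (C2).* Let $Y_{c_k,e_k}=\zeta_k'$. Use the tuples $(a_k,b_k,c_l,e_l)$ for $k,l\le K$, with $S_{K,i}=Y_{i_1,i_2}Y_{i_3,i_4}$. Then $S_K=(\sum_k\zeta_k)(\sum_l\zeta_l')$, $\mathbb V(W_K)=K$, and $\mathbb V(S_K)=K^2$. The limit in distribution of $S_K/K$ is a product of two independent standard Gaussian variables. Its fourth moment is 9, so (2) fails.

For the last two examples, order the nodes and let $\delta>2$. Let the between-neighborhood edge variables be independent of each other and of the $\zeta_k$. Each takes the values $1$ and $-1$ with probability $n^{-\delta}/2$ apiece and is zero otherwise. Their sum $T_K$ over the $n(n-4)/2$ between-neighborhood dyads satisfies

$$\mathbb V(T_K)\asymp n^{2-\delta},\qquad\mathbb P(T_K\ne0)\le n^{2-\delta}\to0.$$

In both examples, $B_K$ is a deterministic multiple of $T_K$, so that $\mathbb V(S_K)=\mathbb V(W_K)+\mathbb V(B_K)$ and $\mathbb P(S_K\neq W_K)\to0$. It is enough to arrange $\mathbb V(W_K)=o(\mathbb V(B_K))$, because then $S_K/\sqrt{\mathbb V(S_K)}\to0$ in probability.

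*Without (C3).* Take $\delta=9/2$ and $S_{K,i}=Y_{i_1,i_2}$. Use the tuples $(a_k,b_k,c_k,e_k)$ for $k\le K$, together with all $(u,v,x,y)\in\mathcal N_K^4$ such that $u<v$ lie in different neighborhoods. Then $\mathbb V(W_K)=n/4$, while $B_K=n^2\,T_K$ has variance of order $n^{3/2}$.

*With $\delta<d$.* It suffices to treat $2<\delta<4$, since sparsity persists when $\delta$ is lowered. Let $Y_{c_k,e_k}=1$ and $S_{K,i}=Y_{i_1,i_2}Y_{i_3,i_4}$. Use the tuples $(a_k,b_k,c_k,e_k)$ for which $k\le K$ is a power of 2. Add all $(u,v,c_l,e_l)$ such that $u<v$ and the nodes $u,v,c_l$ lie in three different neighborhoods. Then (C1)–(C3) hold and $\mathbb V(W_K)\asymp\log K$, while $B_K=(K-2)\,T_K$ has variance of order $n^{4-\delta}$. □
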